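# Zooming under Corruption in Limited Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu and Huang showed that $O(\log T)$ bits suffice for the optimal regret $\widetilde O(T^{\frac{z+1}{z+2}})$ in Lipschitz bandits on $[0,1]^d$ with zooming dimension $z$. We ask how far this survives when an adaptive adversary shifts the mean rewards with a known total budget $C$. The adversary sees past arms and rewards, but not the learner's memory or next arm. For $0<z\le d$ and a memory of $W$ bits, at least a large enough multiple of $\log T$, we prove that the rate survives if and only if $C=\widetilde O(\min\{WT^{\frac1{z+2}},T^{\frac{z+1}{z+2}}\})$. More generally, we give an algorithm with regret $\widetilde O(T^{\frac{z+1}{z+2}}+C+\Psi)$, where

$$\Psi=T^{\frac{z+1}{z+2}}\left(\frac{C}{W\,T^{1/(z+2)}}\right)^{\gamma},\qquad \frac1\gamma=z+1+\frac{z(z+2)}{d+1}.$$

We prove a matching lower bound for every $C\le T$ when $z=d$, and for $\Psi\le T^{\frac{z+2}{z+3}}$ when $z<d$. Thus the ambient dimension, which does not affect the regret exponent under small space alone or corruption alone, does affect it under both together.

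## 1 Introduction

A multi-armed bandit learner repeatedly chooses an arm and observes only that arm's reward. In the Lipschitz bandit problem, the arms form a metric space and nearby arms have similar means. The best algorithms concentrate their pulls near the optimum. Their regret is governed by the zooming dimension $z$, which can be much smaller than the ambient dimension $d$ (Kleinberg et al., 2008).

Zhu & Huang (2025) showed that this needs almost no memory. Their algorithm, Log-Li, examines one cube at a time, compares it with a stored benchmark, and forgets it. They conclude that regret and space hardly conflict.

Examining one cube at a time has a side effect: an observer of the pulls knows which cube is being judged. An adversary who can tamper with rewards need only act at those moments. A learner with a large memory can interleave many tests, so that each lasts too long to be corrupted. A learner with a small memory can instead add decoy pulls whose rewards it ignores, but it cannot remember where decoys are cheap. This raises the following question.

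*How much corruption can a Lipschitz bandit algorithm withstand with $W$ bits of memory?*

For a known corruption budget, we find the tolerance up to logarithmic factors. It grows linearly in $W$ until it reaches the uncorrupted regret. We also find the optimal regret beyond this threshold, for all budgets when $z=d$ and for a polynomial range of budgets when $z<d$.

### 1.1 Problem Definitions and Preliminaries

The arm space is $([0,1]^d,\|\cdot\|_\infty)$. Rewards lie in $[0,1]$ and have a 1-Lipschitz mean $\mu$. Write $\mu^\star=\max\mu$, $\Delta_x=\mu^\star-\mu(x)$ and $R(T)=\sum_{t\le T}\Delta_{x_t}$.

**Definition 1.** *Let $N_\rho$ be the $\rho/2$-packing number of $\{x:\Delta_x\le16\rho\}$. The class $\mathcal F_z$ consists of the instances with $N_\rho\le C_z\rho^{-z}$ for all $0<\rho\le1$.*

We fix $0<z\le d$ and take $C_z$ larger than a constant depending on $d$. In particular, $\mathcal F_d$ contains all instances. Constants may depend on $d,z,C_z$. The notation $\widetilde O$ also hides powers of $\log T$, and $\log$ has base two.

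**Memory.** A $W$-bit algorithm has a state $M_t\in\{0,1\}^W$. The arm $x_t$ is a function of $t$, $M_{t-1}$ and a private random seed. The state $M_t$ is a function of these and the reward. Our lower bound gives the clock and the seed for free. Our algorithm uses only fresh coins and its own counters.

**Corruption.** Before round $t$, an adversary chooses reward laws on $[0,1]$ with means $\mu_t(x)$. It pays $\sup_x|\mu_t(x)-\mu(x)|$, and its total payment may never exceed $C$. It knows the instance, the algorithm, and all past arms and rewards, but not the state or the seed. This is the weak adversary of Kang et al. (2023), with the budget charged on means. Regret is measured with the true $\mu$.

Let $R^\star(T,W,C)$ be the minimax expected regret of $W$-bit algorithms over $\mathcal F_z$ and all such adversaries. The algorithm may know $T$, $z$ and $C$.

### 1.2 Main Results

Define

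$$\Psi=T^{\frac{z+1}{z+2}}\left(\frac{C}{WT^{1/(z+2)}}\right)^{\gamma},\qquad \frac1\gamma=z+1+\frac{z(z+2)}{d+1},\qquad \beta=z+2+\frac{2(d+1)}{d+2-z}.$$

Throughout, $0\le C\le T$ and $T$ exceeds a large enough constant.

**Upper bound.** Our algorithm makes uniform pulls in a few stored cubes and zooms within them in secret.

**Theorem 1.** *There is a constant $K$ such that, for $W\ge K\log T$,*
$$R^\star(T,W,C)=\widetilde O\left(T^{\frac{z+1}{z+2}}+C+\Psi\right).$$

**Lower bound.** Our main result holds for every algorithm and loses no logarithmic factor.

**Theorem 2.** *For $W\ge\log T$,*
$$R^\star(T,W,C)=\Omega\left(T^{\frac{z+1}{z+2}}+C+\min\{\Psi,\;T^{1-1/\beta}\}\right).$$
*When $z=d$, the minimum can be replaced by $\Psi$. The bound holds even if every corrupted mean function must be 1-Lipschitz.*

Since $\beta>z+3$, the theorems match whenever $\Psi\le T^{\frac{z+2}{z+3}}$. In particular, they determine the tolerance.

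**Corollary 1.** *For $W\ge K\log T$, regret $\widetilde O(T^{\frac{z+1}{z+2}})$ is achievable if and only if $C=\widetilde O(\min\{WT^{\frac1{z+2}},\,T^{\frac{z+1}{z+2}}\})$.*

So the full tolerance of an unrestricted learner takes $\widetilde\Theta(T^{\frac z{z+2}})$ bits. Two examples show what happens with less.

- For $d=z=1$, the minimax regret is $\widetilde\Theta\big(T^{2/3}+C+T^{4/7}(C/W)^{2/7}\big)$.
- For $z=1$, $C=\sqrt T$ and $W=\lceil K\log T\rceil$, the regret exponent is $\frac23+\frac{d+1}{12d+30}$. It increases with $d$ from $5/7$ towards $3/4$. Without corruption, or with $T^{1/6}$ bits, it is $2/3$ in every dimension.

We do not determine the minimax regret when $z<d$ and $\Psi$ exceeds both $C$ and $T^{1-1/\beta}$.

### 1.3 Other Related Work

**Bandits with corruption.** Lykouris et al. (2018) introduced the corruption model, and Gupta et al. (2019) made the dependence on $C$ additive. We use the idea of Lykouris et al. that random subsampling dilutes corruption. Kang et al. (2023) studied Lipschitz bandits without a memory limit. For known $C$ they obtain $\widetilde O(T^{\frac{z+1}{z+2}}+C^{\frac1{z+1}}T^{\frac z{z+1}})$, which is optimal against an adversary who sees the current arm. Our exponent $\gamma$ is smaller than their $1/(z+1)$ and tends to it as $d\to\infty$.

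**Bandits under limited space.** Liau et al. (2018) and Zhu & Huang (2025) retest arms against a stored benchmark, and our outer loop follows them. Huang et al. (2026) and Lyu & Huang (2026) prove tradeoffs between memory and batches. The latter paper, on the full Lipschitz class, is the closest to ours. From it we take the use of two scales, with random coarse regions containing fine alternatives, and the refinement of coarse cubes in groups. Those lower bounds rely on the learner committing to batches, whereas our learner is fully adaptive. Xu & Zhao (2021) and Brukhim et al. (2026) give small-memory algorithms for adversarial bandits.

**Learning under information constraints.** Peng & Rubinstein (2023) show that adaptive adversaries force polynomial memory in the experts problem. Our Lemma 6 adapts the hide-and-seek argument of Shamir (2014), using the sub-Gaussian score bound of Barnes et al. (2020) and Acharya et al. (2023). The phases of our adversary are modeled on marking algorithms for paging (Fiat et al., 1991).

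## 2 Algorithm

The algorithm has two parameters, powers of two with $1/T\le\varepsilon\le r\le1$. Down to scale $r$ it zooms openly, and slowly enough to outlast the adversary. Below scale $r$ it pulls uniformly within the surviving cubes, and it zooms only in its choice of which rewards to record.

A *level-$k$ cube* is a closed dyadic cube of side $2^{-k}$. For large constants $K_1,K_2$, put
$$L=\lceil K_1\log T\rceil,\qquad w=\max\{1,\lfloor W/(K_2\log^2T)\rfloor\},\qquad \delta=2^{-d-4}.$$
The algorithm keeps an incumbent arm $\hat x$ and a benchmark $\theta$. It works through depths $\ell=0,\dots,\log(1/\varepsilon)$. At depth $\ell$, let
$$\eta=2^{-\ell},\qquad h=\min\{\ell,\log(1/r)\},\qquad A=2^{(\ell-h)d},\qquad \rho_k=\max\{2^{-k},\eta\}.$$
An estimate *passes at index $k$* if it is at least $\theta+8\eta-2\rho_k$. Rewards are randomly rounded to $\{0,1\}$, preserving their means.

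**Probing.** Let $G$ be a set of cubes of a common level at most $k$. The routine $\mathrm{Probe}(G,k,n)$ sets $p=\min\{1,\delta\eta n/(400C)\}$, with $p=1$ if $C=0$. In each round, with probability $p$, it plays the center of a uniformly random level-$k$ cube inside $G$. We call such a round a *probe*. Otherwise it plays $\hat x$. It stops after $n$ probes.

Let $Q$ be a cube inside $G$ of level at most $k$, and let $q$ be the probability that a probe lands in $Q$. For an interval $I$ of probe indices, define
$$\hat\mu(Q,I)=\frac{\text{total reward of the probes in $I$ that land in $Q$}}{q\,|I|}.$$
For a set $G$ of level-$k$ cubes, $\mathrm{Test}(G)$ calls $\mathrm{Probe}(G,k,L|G|4^k)$. It returns each cube's estimate over all the probes.

**Secret trials.** Let $G$ be a set of level-$h$ cubes, and put $D_k=L|G|2^{(k-h)d}4^k$. A *trial* is attached to a level-$\ell$ cube inside $G$ and goes through consecutive stages $k=h+1,h+2,\dots$. Stage $k$ lasts $D_k$ probes and computes the estimate for the cube's ancestor at level $\min\{k,\ell\}$. The trial dies unless this estimate passes at index $k$. A live trial is *mature* once it has passed stage $\ell+1$. Trials only read rewards and do not affect the arms played during a run.

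```
Algorithm 1: Run(G, π)
Set n = 50(|G|A/π + 2D_{ℓ+1}). Draw s* uniformly from {1,...,n}.
Execute Probe(G, ℓ, n) to the end. Just before probe s:
    if s = s* then record the outcome:
        the cube of a mature trial (a candidate), if there is one;
        otherwise FULL, if w trials are alive;
        otherwise QUIET.
    if fewer than w trials are alive then
        with probability π, start a trial at a uniform level-ℓ cube in G.
Return the recorded outcome.
```

```
Algorithm 2: Search(G)
for π = 1, 1/2, 1/4, ... while π ≥ T^{-(d+4)} do
    repeat L times:
        if Run(G, π) returns a candidate Q and Test({Q}) ≥ θ + 2η then
            set x̂ = center of Q and θ = θ + η; end the current pass.
    if at least L/2 of these runs were QUIET then return.
```

```
Algorithm 3: Secret Zooming
Set θ = 0 and choose x̂ arbitrarily.
for ℓ = 0, ..., log(1/ε) do eight passes, each as follows:
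    Create empty buffers 0, ..., h. Put [0,1]^d in buffer 0.
    while some buffer is nonempty do
        Let k be the deepest buffer with at least w cubes or,
            if there is none, the shallowest nonempty buffer.
        Remove w cubes from it (all, if fewer) and Test them.
        Let G be the set of those that pass at index k.
        if k < h then add the children of the cubes of G to buffer k+1;
        else if G is nonempty then Search(G).
Play x̂ for all remaining rounds.
```

Execution stops at round $T$. In the analysis we let it continue, without further corruption, until all passes finish.

## 3 Space and Regret Analysis

### 3.1 Space Analysis

**Lemma 1.** *For suitable $K$ and $K_2$, Algorithm 3 uses at most $W$ bits.*

*Proof.* Every address, counter and reward sum takes $O(\log T)$ bits, as does $\theta$. A test or a run holds $O(w)$ of these. There are $O(\log T)$ buffers, each with at most $(2^d+1)w$ cubes. The total is $O(w\log^2T)$ bits, which suffices if $w>1$.

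If $w=1$, the traversal is depth-first. Each buffer holds children of a single cube, and these parent cubes are nested. One address and $O(1)$ bits per level describe all buffers, so $O(\log T)$ bits suffice. □

### 3.2 Regret Analysis

We first control the estimates. Within a call to Probe, let $c_s$ be the adversary's payment in the round of probe $s$. Let $\bar\mu(Q)$ be the average of $\mu$ over the possible probe points in $Q$.

**Lemma 2.** *Given any past, a call to Probe satisfies the following with probability at least $1-T^{O(1)}e^{-\Omega(L)}$.*

1. *It lasts at most $2n/p$ rounds.*
2. *$\sum_sc_s\le\delta(\eta n+L)/200$.*
3. *For all $Q$, $I$ and powers of two $\rho\in[\eta,1]$ with $q|I|\rho^2\ge L$,*
$$|\hat\mu(Q,I)-\bar\mu(Q)|\le\frac\rho2+\frac1{|I|}\sum_{s\in I}c_s.$$

*Proof.* Part 1 is a Chernoff bound, since $n\ge L$.

Each payment lies in $[0,1]$ and is fixed before the coin that decides whether to probe. Hence $\mathbb E\exp(\sum_sc_s)\le\exp(2pC)$. As $2pC\le\delta\eta n/200$, Markov's inequality gives part 2.

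For part 3, condition on the past and on the reward laws in force at probe $s$. The probe point is still uniform. Its contribution to the numerator of $\hat\mu(Q,I)$ lies in $[0,1]$, has variance at most $q$, and has mean within $qc_s$ of $q\bar\mu(Q)$. By the martingale Bernstein inequality, the centered sum exceeds $q|I|\rho/2$ in absolute value with probability at most $2e^{-q|I|\rho^2/10}$. There are $T^{O(1)}$ choices of $(Q,I,\rho)$. □

We will maintain the invariant
$$\theta\le\mu(\hat x),\qquad \mu^\star\le\theta+16\eta.\tag{1}$$
Fix a maximizer $x^\star$. An estimate at index $k$ concerns a cube $Q$ of side $\rho_k$. Call it *accurate* if it is within $\rho_k$ of $\bar\mu(Q)$. It is then within $2\rho_k$ of $\mu(x)$ for all $x\in Q$, which gives two facts.

- **(A)** If $\mu^\star\ge\theta+8\eta$ and $x^\star\in Q$, an accurate estimate passes.
- **(B)** If an accurate estimate passes, then $\mu\ge\theta+8\eta-4\rho_k$ on $Q$. Under (1), all gaps in $Q$ are at most $12\rho_k$.

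Call a level-$j$ cube *promising* if all its gaps are at most $12\cdot2^{-j}$. By Definition 1, there are at most $C_z2^{jz}$ of these. On the event of Lemma 2, every estimate returned by Test is accurate.

Let $n_j(G)$ be the number of promising level-$j$ cubes inside $G$, and put
$$\tau_G=2^{d+2}L\sum_{j=h}^{\ell}4^jn_j(G).$$
The next lemma is where secrecy is used.

**Lemma 3.** *Suppose (1) holds and all cubes of $G$ are promising. Given the past, $\mathrm{Run}(G,\pi)$ satisfies the following.*

1. *With probability at most $1/20$, it returns a candidate whose center has mean below $\theta+4\eta$.*
2. *If $\pi\tau_G\le w/50$, it returns FULL with probability at most $1/20$.*
3. *If $G$ contains $x^\star$ and $\mu^\star\ge\theta+8\eta$, it returns QUIET with probability at most $1/20$.*

*Proof.* The arms, rewards and payments of the run are independent of $s^*$ and of the coins that start and place trials. Condition on the former, and assume the event of Lemma 2. It fails with probability at most $1/100$. Since $\eta n\ge L$, we have $\sum_sc_s\le\delta\eta n/100$.

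Call an index $s$ *safe* if every interval containing it has average payment at most $\delta\eta$. The unsafe indices are covered by intervals of larger average. A minimal such cover contains each index at most twice. So there are at most $2\sum_sc_s/(\delta\eta)\le n/50$ unsafe indices, and $s^*$ is unsafe with probability at most $1/50$.

Because $D_k=2^{d+2}D_{k-1}$, safety has two consequences.

- *A trial started at a safe index has only accurate stages.* Its stage $k$ ends within $2D_k$ probes of its start, so that stage has average payment at most $2\delta\eta\le\eta/2$.
- *If a trial is in stage $k\ge h+2$ at a safe index, its stage $k-1$ was accurate.* That stage and the safe index lie in an interval of length at most $2^{d+3}D_{k-1}$. So the stage has average payment at most $2^{d+3}\delta\eta=\eta/2$.

Part 1 follows from the second consequence and (B).

For part 2, draw a starting coin and a cube at every index, whether or not there is room for a trial. Consider a trial that is in stage $k\le\ell+1$ at a given safe index. It started at one of at most $D_k$ indices, and its level-$(k-1)$ ancestor is promising. The expected number of live immature trials is therefore at most
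$$\sum_{k=h+1}^{\ell+1}\pi D_k\frac{n_{k-1}(G)}{|G|2^{(k-1-h)d}}=\pi\tau_G\le\frac w{50}.$$
Markov's inequality bounds the total probability of FULL by $\frac1{100}+\frac1{50}+\frac1{50}=\frac1{20}$.

For part 3, call an index an *opportunity* if it is safe and fewer than $w$ trials are alive. Each opportunity starts a trial at a fixed level-$\ell$ cube containing $x^\star$ with conditional probability $\pi/(|G|A)$. The expected number of opportunities up to the first such start is thus at most $|G|A/\pi$. By (A), that trial never dies, and it matures within $2D_{\ell+1}$ probes. So the expected number of safe indices that would give QUIET is at most $|G|A/\pi+2D_{\ell+1}=n/50$. The total probability is again at most $1/20$. □

**Lemma 4.** *With probability at least $1-1/T$, invariant (1) holds in every pass, and each pass has regret*
$$\widetilde O\left(2^{-h(d+1)}\eta^{-(d+z+2)}+C+C\,2^{hz}/w\right).$$
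*Moreover, the final incumbent has gap at most $8\varepsilon$.*

*Proof.* We use $T^{O(1)}$ events, each failing with probability at most $T^{O(1)}e^{-\Omega(L)}$. For large $K_1$, they all hold with probability at least $1-1/T$.

Consider a pass that starts with (1). All tests are accurate, so every cube that passes a buffer test is promising. An update of $\hat x$ selects an arm of mean at least $\theta+\eta$, so it preserves (1).

In $\mathrm{Search}(G)$, consider the first rate with $\pi\tau_G\le w/50$. It lies in the permitted range, since $\tau_G\le T^{d+3}$. By Lemma 3 and Azuma's inequality, at least half of the runs at this rate are QUIET or return a candidate of mean at least $\theta+4\eta$, unless the pass ends first. Any such candidate is accepted. So the search ends at this rate or earlier.

Suppose $\mu^\star\ge\theta+8\eta$. By (A), either an update occurs first or a group containing $x^\star$ is searched. By part 3 of Lemma 3 and Azuma's inequality, fewer than half of that group's runs are QUIET at every rate. Its search therefore ends with an update. Hence $\mu^\star\le\theta+8\eta$ after eight passes. This gives (1) at the next depth and the claim about the final incumbent.

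It remains to bound the regret of a pass.

*Plays of $\hat x$.* These occur only when $p<1$, and then cost at most $16\eta\cdot2n/p=O(C)$ per call to Probe. Level $k$ receives $O(2^{kz})$ cubes and has at most one test of fewer than $w$ cubes. Each search makes $\widetilde O(1)$ calls. So the pass makes $\widetilde O(1+2^{hz}/w)$ calls.

*Probes in buffer tests.* Level $k$ uses $\widetilde O(2^{k(z+2)})$ probes of gap $O(2^{-k})$. The total cost is $\widetilde O(\eta^{-(z+1)})$, which is absorbed by the first term.

*Probes in searches.* The rates used for $G$ satisfy $\sum1/\pi=O(1+\tau_G/w)$, and $|G|\le w$. Its search therefore uses $\widetilde O(A(\tau_G+|G|\eta^{-2}))$ probes, including candidate tests. Distinct groups share no cube, so the sum over groups is $\widetilde O(A\eta^{-(z+2)})$. Each of these probes has gap at most $12\cdot2^{-h}$. Substituting $A=(2^{-h}/\eta)^d$ gives the first term. □

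*Proof of Theorem 1.* Summing Lemma 4 over the $O(\log T)$ passes gives
$$\mathbb E[R(T)]=\widetilde O\left(\varepsilon T+r^{d+1}\varepsilon^{-(d+z+2)}+C+\frac{C}{Wr^z}\right).\tag{2}$$
Direct substitution shows that, for any $\Phi>0$,
$$\varepsilon=\frac\Phi T,\quad r=\Big(\frac C{W\Phi}\Big)^{1/z}\quad\Longrightarrow\quad r^{d+1}\varepsilon^{-(d+z+2)}=\Phi\,\Big(\frac\Psi\Phi\Big)^{\frac{d+1}{z\gamma}}.\tag{3}$$
Take $\Phi=T^{\frac{z+1}{z+2}}+C+\Psi$. We may assume $\Phi\le T$. Choose $\varepsilon=\Phi/T$ and $r=\max\{\varepsilon,(C/(W\Phi))^{1/z}\}\le1$. The second term of (2) is at most $\Phi$: use $\Phi\ge T^{\frac{z+1}{z+2}}$ if $r=\varepsilon$, and (3) otherwise. The other terms are also at most $\Phi$. Rounding $\varepsilon$ and $r$ to powers of two changes only constants. □

## 4 Lower Bound

We hide a small bump at one of many peaks. The adversary removes the bump whenever the learner has recently found peaks in the same region. To see the bump, the learner must keep finding peaks whose positions it cannot remember, and this costs regret. It must then carry faint evidence about many peaks through its $W$ bits.

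### 4.1 Hard Case

**A $z$-dimensional grid.** Let $I=\{k\ge1:\lfloor kz/d\rfloor>\lfloor(k-1)z/d\rfloor\}$. Let $S_n\subset[0,1)^d$ consist of the points whose coordinates have nonzero binary digits only at positions in $I\cap[1,n]$. This set is $2^{-n}$-separated and has between $2^{nz-d}$ and $2^{nz}$ points. For every $k$, it is covered by at most $2^{kz}$ level-$k$ cubes.

**Instances.** Fix powers of two with $1/T\le\varepsilon\le r/2\le1/8$. Let
$$Q_j=u_j+[0,4r)^d,\qquad u_j\in S_{\log(1/(4r))}.$$
These are $m\asymp r^{-z}$ disjoint *regions*, with union $\mathcal U$. Independently, each region is *empty* or *full* with probability $1/2$. A full region contains the $a\asymp(r/\varepsilon)^z$ *peaks*
$$P_j=u_j+v_j+r\,S_{\log(r/(2\varepsilon))},\qquad v_j\text{ uniform in }[r,2r)^d.$$
Write $\sigma$ for these random choices and $P$ for the set of all peaks. The open balls $B_y$ of radius $\varepsilon$ around the peaks $y\in P$ are disjoint and lie in their regions. Rewards are Bernoulli, with base and alternative means
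$$\mu_\sigma(x)=\tfrac12-\tfrac18\min\{\operatorname{dist}(x,P),\;r+\operatorname{dist}(x,\mathcal U)\},\qquad \mu_{\sigma,y}(x)=\mu_\sigma(x)+\tfrac18(\varepsilon-\|x-y\|_\infty)_+.$$

These functions are 1-Lipschitz with values in $[1/3,2/3]$. Every peak is at least $r$ from the boundary of its region. So $\mu_\sigma$ on $Q_j$ depends only on that region's choices, and $\mu_\sigma$ outside $\mathcal U$ does not depend on $\sigma$.

Suppose $P\ne\emptyset$. Under $\mu_\sigma$, arms in empty regions have gap $r/8$. Under $\mu_{\sigma,y}$, arms outside $B_y$ have gap at least $\varepsilon/8$.

Both instances belong to $\mathcal F_z$. If $\rho<r/128$, every arm with gap at most $16\rho$ is within $128\rho$ of $P$, which is covered by $m\cdot O((r/\rho)^z)=O(\rho^{-z})$ cubes of side $\rho$. For larger $\rho$, every such arm is within $128\rho$ of $\mathcal U$, which is also covered by $O(\rho^{-z})$ such cubes. The constants depend only on $d$.

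Our *hard prior* is the law of $\sigma$ conditioned on at least half the regions being full. This event has probability at least $1/2$ and gives $|P|\ge ma/2$.

**Phases.** Put
$$V=40(d+4)W,\qquad b=\left\lfloor\min\{(r/(2\varepsilon))^{d-z},\;r^{-2}\}\right\rfloor\ge1.$$
Divide the rounds into *short phases*. A pull in a region is *fresh* if it is among the first $b$ pulls in that region during the current short phase. The short phase ends with its $Vb$-th fresh pull. A *long phase* consists of $a$ consecutive short phases. The last phase of each kind is cut off at round $T$.

A pull *hits* $Q_j$ if it lies in $B_y$ for some $y\in P_j$. Under the unconditioned prior, a fixed arm hits $Q_j$ with probability at most
$$a(2\varepsilon/r)^d\le(2\varepsilon/r)^{d-z}\le1/b.\tag{4}$$
The earliest hit of a region in a short phase is a *first hit*.

**Adversary.** A peak $y\in P_j$ is *masked* in a round if either of the following holds:

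- $Q_j$ was hit earlier in the current short phase;
- $B_y$ received a first hit earlier in the current long phase.

On instance $\mu_{\sigma,y}$, the adversary presents $\mu_\sigma$ whenever $y$ is masked, paying $\varepsilon/8$ per round. It does nothing on base instances. We ignore the budget for now and enforce it in Lemma 7.

A pull in $B_y$ while $y$ is unmasked is a first hit, and it masks $y$ for the rest of the long phase. Hence *at most one reward per long phase is affected by the bump*.

### 4.2 Proof of Theorem 2

The instances and adversaries do not depend on the algorithm's seed. It therefore suffices to bound their average regret for each fixed seed, and we assume the algorithm is deterministic. Let $\mathbb P_\sigma$ be the law of its run on $\mu_\sigma$. Let $\mathbb P_{\sigma,y}$ be the law on $\mu_{\sigma,y}$ against the adversary above.

We first show that short phases are expensive and contain few hit regions.

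**Lemma 5.** *Draw $\sigma$ from the hard prior and run on $\mu_\sigma$. With probability at least $1-T^{-d}$, every completed short phase has at least $Vb/4$ pulls in empty regions, and every short phase hits at most $4V$ regions.*

*Proof.* Fix a starting round and a starting state. Draw $\sigma$ from the unconditioned prior and run one short phase. Call this experiment $\mathbb P$, and let $E$ be the event that the phase violates the lemma.

Let $\mathbb Q$ be the same experiment, except that every fresh pull has mean $1/2-r/8$, as in an empty region. Under $\mathbb Q$, a region's random choices do not affect the run until it has received $b$ pulls. Reveal them at that moment, or at the end of the phase if that moment never comes. When revealed, they still have their prior law.

Let $f_j\le1$ be the number of fresh pulls in $Q_j$ divided by $b$. It is already determined when the choices of $Q_j$ are revealed. We have $\sum_jf_j^2\le\sum_jf_j\le V$, and $\sum_jf_j=V$ in a completed phase. Hoeffding's lemma, applied in the order of revelation, gives
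$$\mathbb E_{\mathbb Q}\exp\Big(\sum_jf_j\big(\tfrac12-\mathbf 1\{Q_j\text{ empty}\}\big)\Big)\le e^{V/8}.$$
So the first assertion fails with $\mathbb Q$-probability at most $e^{V/8-V/4}=e^{-V/8}$.

At most $V$ regions receive $b$ pulls. Given the transcript, the other regions are hit independently, with probabilities at most $f_j$ by (4). More than $3V$ of them are hit with probability at most $e^{(e-1)V-3V}\le e^{-V}$. Thus $\mathbb Q(E)\le2e^{-V/8}$.

At a fresh pull, the two experiments have means differing by at most $r/8$, so their $\chi^2$-divergence is at most $r^2/14$. Since $br^2\le1$,
$$\mathbb E_{\mathbb Q}\big[(d\mathbb P/d\mathbb Q)^2\big]\le(1+r^2/14)^{Vb}\le e^{V/14}.$$
Cauchy–Schwarz gives $\mathbb P(E)\le2e^{-V/40}$.

In the actual run, given $\sigma$, the law of a short phase depends only on its starting round and state. Sum over the $T2^W$ possibilities, and double the result to account for the conditioning in the hard prior. The failure probability is at most $4T2^We^{-V/40}\le T^{-d}$, because $W\ge\log T$. □

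Next we bound what the algorithm retains about the bump. Let $J$ be the number of long phases. Let $Z$ list the round and the memory state at the end of each of them.

**Lemma 6.** *For every $\sigma$,*
$$\sum_{y\in P}\mathrm{KL}\big(\mathbb P_\sigma^Z\,\|\,\mathbb P_{\sigma,y}^Z\big)\le\varepsilon^2W\,\mathbb E_\sigma[J].$$
*Moreover, if $F$ is a sum over long phases of nonnegative functions of each phase's transcript, then $\mathbb E_{\sigma,y}[F\mid Z]\le2\,\mathbb E_\sigma[F\mid Z]$.*

*Proof.* All masks reset when a long phase starts. Under either law, the distribution of the phase therefore depends only on its starting round and state. Fix these.

The likelihood ratio of the phase under $\mathbb P_{\sigma,y}$ relative to $\mathbb P_\sigma$ is $1+\xi_y$. Here $\xi_y=0$ unless an arm $x\in B_y$ is pulled while $y$ is unmasked. If that pull has reward $Y$, then
$$\xi_y=\frac{(\mu_{\sigma,y}(x)-\mu_\sigma(x))(Y-\mu_\sigma(x))}{\mu_\sigma(x)(1-\mu_\sigma(x))}.$$
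Under $\mathbb P_\sigma$, this is a martingale difference of absolute value at most $\varepsilon/2$. Each peak contributes at most once, and each round concerns at most one peak. Hence, for every $\lambda\in\mathbb R^P$,
$$\mathbb E_\sigma e^{\langle\lambda,\xi\rangle}\le e^{\varepsilon^2\|\lambda\|_2^2/8}.$$

Let $\zeta$ be a value of the phase's final round and state, with probability $q_\zeta>0$. Put $\bar\xi=\mathbb E_\sigma[\xi\mid\zeta]$. Jensen's inequality gives $q_\zeta e^{\langle\lambda,\bar\xi\rangle}\le e^{\varepsilon^2\|\lambda\|_2^2/8}$. Taking $\lambda=4\bar\xi/\varepsilon^2$ yields
$$\|\bar\xi\|_2^2\le\tfrac{\varepsilon^2}2\ln(1/q_\zeta).$$
The likelihood ratio of $\zeta$ is $1+\bar\xi_y$, and $\bar\xi_y$ has mean zero. Since $-\ln(1+u)\le-u+u^2$ for $|u|\le1/2$, the divergences for this entry of $Z$ sum to at most
$$\mathbb E_\sigma\|\bar\xi\|_2^2\le\tfrac{\varepsilon^2}2\ln(T2^W)\le\varepsilon^2W.$$
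The chain rule proves the first claim.

Given $Z$, the law of a phase depends only on its two endpoints. Its conditional likelihood ratio is $(1+\xi_y)/(1+\bar\xi_y)\le2$. This proves the second claim. □

Combining the two lemmas gives a bound at each pair of scales.

**Lemma 7.** *There is a constant $c_1>0$ such that, if $Wr^z\le c_1\min\{1,C/(\varepsilon T)\}$, then*
$$R^\star(T,W,C)=\Omega\left(\min\left\{\varepsilon T,\;r^{d+1}\varepsilon^{-(d+z+2)},\;r^{z-1}\varepsilon^{-(2z+2)}\right\}\right).$$

*Proof.* Draw $\sigma$ from the hard prior and $y$ uniformly from $P$. Let $\mathbb P_0$ and $\mathbb P_1$ be the joint laws of $(\sigma,y)$ and a run drawn from $\mathbb P_\sigma$ and $\mathbb P_{\sigma,y}$, respectively. Put $R_0=\mathbb E_0[R(T)]$. Since $V/m=O(Wr^z)$, a small $c_1$ makes both $V/m$ and $\varepsilon TV/(Cm)$ as small as we need.

If $R_0\ge ma^2br/(6400\varepsilon^2)$ we are done, because this quantity has the order of the smaller of the last two terms. Assume otherwise.

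On the event of Lemma 5, each completed long phase has regret at least $aVbr/32$. Always $J\le T$, so
$$\mathbb E_0[J]\le2+\frac{32R_0}{aVbr}.$$
By Lemma 6, the divergence between the two laws of $(\sigma,y,Z)$ is at most
$$\frac{2\varepsilon^2W}{ma}\,\mathbb E_0[J]\le\frac{4W}m+\frac{64\varepsilon^2R_0}{ma^2br}\le\frac1{50}.$$
By Pinsker's inequality, their total variation distance is at most $1/10$.

Now define
$$F=\frac{\varepsilon}{8C}\,\#\{t:y\text{ is masked in round }t\}+\frac2T\,\#\{t:x_t\in B_y\}.$$
On the event of Lemma 5, each of the two masking rules covers at most $4Va$ peaks in any round. So at most a $16V/m$ fraction of the peaks are masked. Under $\mathbb P_0$, the peak $y$ is independent of the run given $\sigma$. As $T^{-d}\le1/m$,
$$\mathbb E_0[F]\le\frac{17\varepsilon TV}{8Cm}+\frac4{ma}\le\frac1{100}.$$

The event $\{\mathbb E_\sigma[F\mid Z]>1/10\}$ is determined by $(\sigma,y,Z)$. It has probability at most $1/10$ under $\mathbb P_0$, and hence at most $1/5$ under $\mathbb P_1$. Outside it, Lemma 6 and Markov's inequality give $\mathbb P_{\sigma,y}(F>1\mid Z)\le1/5$. Therefore $\mathbb P_1(F\le1)\ge3/5$.

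When $F\le1$, the adversary pays at most $C$ and at least half the pulls lie outside $B_y$. Make the adversary stop before it would exceed its budget. This leaves those runs unchanged, so the expected regret is at least $\frac35\cdot\frac{\varepsilon T}{16}$. □

*Proof of Theorem 2.* The first two terms follow from standard arguments, which we include to stay within $\mathcal F_z$.

For the first, take $r=1/4$, one fixed full region, and no corruption. There are $a\asymp\varepsilon^{-z}$ alternatives. The average divergence of the base run from an alternative run is at most $\varepsilon^2T/a$. By Pinsker's inequality, the average fraction of pulls in the correct ball is at most $1/a+\sqrt{\varepsilon^2T/a}$. This is at most $1/2$ when $\varepsilon$ is a small multiple of $T^{-1/(z+2)}$, giving regret $\Omega(T^{\frac{z+1}{z+2}})$.

For the second, take $\mu(x)=\frac12-\frac18\|x-u\|_\infty$, where $u$ is one of two opposite corners. The adversary presents fair coins at all arms for $\lfloor C\rfloor$ rounds. The two gaps of any arm sum to at least $1/8$, so one instance has regret at least $\lfloor C\rfloor/16$.

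For the third, note that $R^\star$ is nondecreasing in $C$. Reduce $C$ if necessary so that $\Psi\le T^{1-1/\beta}$. We may assume $\Psi\ge\max\{C,T^{\frac{z+1}{z+2}}\}$, since otherwise the first two bounds suffice. Put
$$\varepsilon_0=\Psi/T,\qquad r_0=(C/(W\Psi))^{1/z}.$$
Then $Wr_0^z=C/(\varepsilon_0T)\le1$. By (3),
$$\varepsilon_0T=r_0^{d+1}\varepsilon_0^{-(d+z+2)}=\Psi,\qquad (r_0/\varepsilon_0)^{d+1}=T\varepsilon_0^{z+2}\ge1.$$
At these scales, the second term of Lemma 7 divided by the third is
$$r_0^2\,(r_0/\varepsilon_0)^{d-z}=\big(T\varepsilon_0^\beta\big)^{\frac{d+2-z}{d+1}},\tag{5}$$
which is at most $1$ because $\Psi\le T^{1-1/\beta}$. Choose powers of two $r$ and $\varepsilon\le r/2$ that are small constant multiples of $r_0$ and $\varepsilon_0$. The conditions of Section 4.1 and Lemma 7 then hold, and the lemma gives $\Omega(\Psi)$.

Finally, let $z=d$ and consider the original budget. If $\Psi>T^{1-1/\beta}$, identity (5) gives $r_0>1$, and so $C>\Psi$. The bound $\Omega(C)$ then already implies $\Omega(\Psi)$. □

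## 5 Conclusions

Logarithmic space suffices for the zooming rate, but against a known corruption budget it keeps that rate only up to $C=\widetilde\Theta(T^{1/(z+2)})$. The tolerance grows in proportion to memory until $W$ reaches about $T^{z/(z+2)}$. Past the threshold, the learner must disguise its tests with pulls that it cannot aim precisely, and the cost of these pulls brings the ambient dimension back into the regret. Two questions remain open: the optimal regret for $z<d$ when $\Psi>\max\{C,T^{1-1/\beta}\}$, and the tradeoff when $C$ is unknown.
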